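\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,vlined]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathrm{H}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{A Computational Barrier to Estimating Gaussian Mixtures in Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider estimating a mixture of $k$ Gaussians in fixed dimension from $N$ samples, when the components belong to a known multi-scale dictionary of polynomial size. Exhaustive search attains Kullback--Leibler (KL) risk $O(k\log N/N)$. One may hope that stochastic mirror descent, or another efficient method, can discard the unused components and attain this rate too.

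We show that this is impossible in every fixed dimension $d\ge3$, provided that random noisy XOR equations of polylogarithmic arity are pseudorandom below the spectral threshold. For every $\varepsilon>0$, no polynomial-time estimator comes within a factor $2^{(\log N)^{1-\varepsilon}}$ of $k/N$. This holds for the weaker squared Hellinger loss, for a correctly specified model, and for estimators whose output need not be a mixture. To our knowledge, all earlier computational lower bounds for this density estimation problem need a growing dimension.

We also show that a clipped multiplicative update attains the slower rate $\sqrt{k/N}$, up to logarithms, in one pass and polynomial time.
\end{abstract}

\section{Introduction}

We ask whether a low-dimensional Gaussian mixture can be estimated both efficiently and at the optimal statistical rate. We observe independent samples $\zeta_1,\dots,\zeta_N$ from a mixture $P^*$ of $k$ Gaussians in $\mathbb{R}^d$. The weights, means and covariances are unknown. The dimension $d$ is fixed, while $k$ and $N$ grow.

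Ahmadypour, Javidi and Koushanfar~\cite{ajk} approach density estimation by fixing an over-complete dictionary of $M$ densities and running stochastic mirror descent (SMD) on the weights. Their $O(1/N)$ bounds involve a likelihood-ratio bound and a strong convexity parameter, both of which deteriorate as the dictionary is enriched. In experiments with multi-scale Gaussians, however, they report that the weights of irrelevant components become negligible. The ideal form of such pruning is a risk of order $k\log M/N$. Bounds of this type are known for maximum likelihood under boundedness and restricted eigenvalue conditions~\cite{ds}, but a fine multi-scale dictionary does not satisfy these conditions.

There are reasons to expect that the conditions are unnecessary for Gaussians in low dimension. For $d=1$, nearly linear time suffices for near-optimal error in total variation~\cite{adls}, and Compton and Li~\cite{cl} recently obtained squared Hellinger error $O(k\log^3N/N)$ in nearly linear time. The known statistical query and lattice-based lower bounds for Gaussian mixtures~\cite{dks,brst,gvv} hide a direction in a space of growing dimension, whereas in fixed dimension all directions can be enumerated. Lower bounds for sparse linear regression~\cite{zwj,bdt,kkmr} rely on specially constructed designs, whereas the Gaussian dictionary is fixed in advance.

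We prove that a computational barrier nevertheless appears in $\mathbb{R}^3$. Any estimator whose risk is within an almost polynomial factor of $k/N$ yields an efficient test that distinguishes planted noisy XOR equations from random ones, in a regime where this is believed impossible. The conclusion covers SMD with any efficiently computable mirror map and step sizes, as well as polynomial-time methods that use no dictionary.

The reduction stores each label as a small change of the density on a tiny cell. One Gaussian per label would prove nothing, so the task is to use far fewer components than there are labels. First, on all but a $2^{-\Omega(t)}$ fraction of inputs, the parity of $t$ signs equals a polynomial whose degree is a small fraction of $t$. Second, the Chinese remainder theorem turns this polynomial into a short sum of plane waves in $\mathbb{R}^3$, and each wave is a stack of flat Gaussians. Third, a heavy background, which we call the mask, hides the waves outside the cells. The few exceptional cells are corrected one by one, and one mask is shared by many independent secrets.

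Interpolating a symmetric function on its typical range is an idea used by Daniely~\cite{daniely} for halfspaces and by Alman and Williams~\cite{aw} for matrix rigidity. Stacks of flat Gaussians appear in~\cite{dks,brst}. Sample lower bounds for efficient learners were derived from random constraints in~\cite{dls}, and our conversion of labels to counts is a variant of the rejection kernels of~\cite{bbh}. What is new is the realization of such an instance by a nonnegative Gaussian mixture in a dimension that does not depend on the arity.

\textbf{Notations:} We write $\Delta_M$ for the probability simplex and use boldface for vectors. For densities $P,Q$ we put $\Hel^2(P,Q)=\int(\sqrt P-\sqrt Q)^2$, which is at most $\KL(P\|Q)$. A box is a product of intervals, and $|\cdot|$ denotes its volume. Logarithms are natural.

\section{Problem Statement}

Fix $d$, and let $a$ be a sufficiently large integer depending only on $d$. The dictionary $\{f_1,\dots,f_M\}$ consists of all nondegenerate Gaussian densities whose mean and covariance entries lie in $N^{-a}\mathbb{Z}\cap[-N^a,N^a]$. Thus $M=N^{O(1)}$. Define
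\[
Q_{\mathbf m}=\sum_{i=1}^M m_if_i,\qquad
\mathcal G_{k,N}=\{Q_{\mathbf m}:\ \mathbf m\in\Delta_M\text{ has at most $k$ nonzero entries}\}.
\]
A lower bound for $\mathcal G_{k,N}$ is also a lower bound for the class of all mixtures of $k$ Gaussians.

An estimator receives $k$ and $N$ samples. It returns an arbitrary density $\widehat Q$, described by a program that either evaluates $\widehat Q$ or samples from it. The estimator is \emph{efficient} if both it and this program run in time polynomial in $N$. The exponent may depend on $d$. We want to know for which factors $\Gamma(N)$ an efficient estimator can satisfy
\begin{equation}\label{eq:P1}
\textbf{(P1)}\qquad \sup_{P^*\in\mathcal G_{k,N}}\E\,\KL(P^*\|\widehat Q)\le\Gamma(N)\,\frac kN\qquad\text{for all }k\le N .
\end{equation}

We compare \textbf{(P1)} with the following testing problem. It has $V$ variables, arity $t$, and $n=\lceil V^{\alpha t}\rceil$ constraints. The exponent $\alpha\in(0,\frac12)$ and the correlation $\rho\in(0,1]$ are fixed rationals. For a known function $\psi:\{-t,\dots,t\}^2\to\{\pm1\}$, a secret $s:\{0,\dots,V-1\}\to\{\pm1\}$ and a tuple $\boldsymbol\omega\in\{0,\dots,V-1\}^t$, put
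\[
y(\boldsymbol\omega;s)=\psi\Big(\sum_{j\le t/2}s(\omega_j),\ \sum_{j>t/2}s(\omega_j)\Big).
\]
This form includes XOR, where $y=\prod_js(\omega_j)$, and the XOR--majority predicate.

\smallskip\noindent
\textbf{(P2)} Given independent uniform tuples $\boldsymbol\omega^1,\dots,\boldsymbol\omega^n$ and labels $\beta_1,\dots,\beta_n\in\{\pm1\}$, decide between two cases.
\begin{itemize}
\item \emph{Planted:} $s$ is uniform. Given $s$ and the tuples, the labels are independent with $\E\beta_i=\rho\,y(\boldsymbol\omega^i;s)$.
\item \emph{Null:} the labels are independent uniform signs, independent of the tuples.
\end{itemize}

\begin{assumption}[Pseudorandomness with exponent $\alpha$]\label{as:hard}
There are $\rho$ and an efficiently computable family $\psi$ with the following property. For every integer $\kappa\ge1$ and $t=\lceil\log^\kappa V\rceil$, no randomized algorithm running in time polynomial in $n$ solves \textbf{(P2)} with advantage $1/4$ for all large $V$.
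\end{assumption}

For XOR with $\rho<1$, this is the problem of learning parity with noise from sparse equations, which goes back to~\cite{alekhnovich}. It is believed hard for every $\alpha<\frac12$. For fixed arity, the known spectral methods need about $V^{t/2}$ constraints, or time $\exp(V^{\Omega(1)})$ below that exponent~\cite{rrs}, and there are matching sum-of-squares lower bounds~\cite{kmow}. Daniely~\cite{daniely} assumes hardness of refutation for polylogarithmic arity and some $\alpha>0$. Ours is the stronger, planted form of that assumption. Related assumptions for XOR--majority with logarithmic arity are used in~\cite{ar}.

\section{Estimators and the Reduction}

\subsection{What a multiplicative update can do}

Algorithm~\ref{alg:clip} is our efficient benchmark. It modifies the Exp-SMD update of~\cite{ajk} by keeping a copy of each component for every clipping level $G$. The update is the multiple learning rate rule of~\cite{gse}; see also~\cite{oll}. Put $\Lambda=\log(MN)$, let $G$ range over the powers of two in $[2,N/(4\Lambda)]$, and set $\gamma_G=\sqrt{\Lambda/(GN)}$.

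\begin{algorithm}[ht]
\caption{Clipped Multiplicative Estimator}\label{alg:clip}
\textbf{Inputs:} samples $\zeta_1,\dots,\zeta_N$ and initial weights $w_{i,G}=1$\\
\textbf{Output:} $\widehat Q=(1-\frac1N)\frac1N\sum_{l=1}^NQ_l+\frac1{NM}\sum_if_i$\\
\For{$l=1$ \KwTo $N$}{
$Q_l=\sum_{i,G}\gamma_Gw_{i,G}f_i\big/\sum_{i,G}\gamma_Gw_{i,G}$\;
$w_{i,G}\leftarrow w_{i,G}\big[1+\gamma_G\big(\min\{f_i(\zeta_l)/Q_l(\zeta_l),G\}-1\big)\big]$ for all $i,G$\;
}
\end{algorithm}

\subsection{Turning an estimator into a test}

Let $d>1/\alpha$, and fix an integer $A\ge4d(4d+7)$. We let $V\to\infty$ with
\begin{equation}\label{eq:range}
t\le\sqrt V,\qquad t/\log\log V\to\infty ,
\end{equation}
and set
\begin{equation}\label{eq:par}
\delta=\frac{\alpha-1/d}8,\quad c=\frac{\delta^2}{32},\quad B=2^t,\quad R=2V^{3t},\quad
\tau=\frac1{\log^2n},\quad k=\lceil nB\,2^{-2ct}\rceil,\quad N=k^A .
\end{equation}

\textbf{Cells.} For large $V$ there are distinct primes $p_1,\dots,p_t\in(V,2V]$. Split $\{1,\dots,t\}$ into groups $I_1,\dots,I_d$ of size at most $\lceil t/d\rceil$, and let $P_r=\prod_{j\in I_r}p_j$. By the Chinese remainder theorem, each tuple $\boldsymbol\omega$ determines unique integers $X_r(\boldsymbol\omega)\in\{0,\dots,P_r-1\}$ with $X_r\equiv\omega_j\pmod{p_j}$ for all $j\in I_r$. Put $L_1=BP_1$, $L_r=P_r$ for $r\ge2$, $L=\sum_rL_r$, and $\Omega=\prod_r[0,L_r)$. For $1\le i\le n$ and $0\le b<B$, define
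\[
\mathbf v_{i,b}=\big(BX_1(\boldsymbol\omega^i)+b,\ X_2(\boldsymbol\omega^i),\dots,X_d(\boldsymbol\omega^i)\big),\qquad
C_{i,b}=\mathbf v_{i,b}+[0,R^{-2})^d .
\]
If the tuples are distinct, these $nB$ cells are disjoint.

\textbf{Mask.} The domain $\Omega$ is a grid of blocks of shape $B\times1\times\dots\times1$, and $n$ of these blocks contain cells. In lexicographic order, the other blocks form at most $n+1$ runs, and each run is a disjoint union of at most $2d$ boxes. Let $\mu$ be the sum of the indicators of these boxes and of the $L$ slabs $\{\mathbf x\in\Omega:x_r\in[j+R^{-2},j+1)\}$, where $r\le d$ and $0\le j<L_r$. Then $\mu=0$ on the cells, and $1\le\mu\le d+1$ on the rest of $\Omega$. The background intensity is
\[
\nu_*=h_1\mu+h_0R\,\ind_\Omega,\qquad h_0=\tau R^{2d+1},
\]
where $h_1$ is chosen so that $\int\nu_*=2N$. It depends on the tuples but not on any secret.

\textbf{Counts.} Let $\pi_\pm$ be the Poisson distributions with means $\lambda_\pm=\tau R(R\pm1)$. Put
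\[
\pi_0=\frac{\pi_++\pi_-}2,\qquad \xi=\frac{\pi_+-\pi_-}{\pi_++\pi_-},\qquad
\bar\xi=\xi\,\ind\{|\xi|\le\varepsilon_0\},\qquad\varepsilon_0=\rho^2/8 .
\]
The procedure $\textsc{Count}(\beta)$ draws $\ell,\ell'$ independently from $\pi_0$. It returns $\ell$ with probability $\frac12+\beta(\bar\xi(\ell)-\bar\xi(\ell'))/(2\rho)$, and $\ell'$ otherwise.

\begin{algorithm}[ht]
\caption{Test for \textbf{(P2)}}\label{alg:test}
\textbf{Inputs:} constraints $(\boldsymbol\omega^i,\beta_i)_{i\le n}$ and a density estimator\\
\textbf{Output:} accept (planted) or reject (null)\\
1. Reject if two tuples coincide.\\
2. Draw $b^*$ uniformly from $\{0,\dots,B-1\}$ and put $\beta_{i,b^*}=\beta_i$. For each $b\ne b^*$, draw a fresh secret $s_b$ and planted labels $\beta_{i,b}$ on the same tuples.\\
3. Place $\textsc{Count}(\beta_{i,b})$ uniform points in each cell $C_{i,b}$. Outside the cells, draw a Poisson process of intensity $\nu_*$.\\
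4. Reject unless the number of points is in $[N,3N]$. Run the estimator on $N$ of the points, drawn at random without replacement, to get $\widehat Q$.\\
5. If $\widehat Q$ is an evaluator, let $\sigma_{i,b}^2$ be $2N|C_{i,b}|$ times its value at a uniform point of $C_{i,b}$. If it is a sampler, let $\sigma_{i,b}^2$ be $2N$ times the fraction of $N^2$ draws that fall in $C_{i,b}$.\\
6. Put $\hat y_{i,b}=1$ if $\sigma_{i,b}^2\ge\tau R^2$, and $\hat y_{i,b}=-1$ otherwise. Accept if $\frac1n\sum_i\hat y_{i,b^*}\beta_i\ge\rho/2$.
\end{algorithm}

Apart from running the estimator and its output program, the test takes time polynomial in $N$, hence in $n$. Computing its probabilities to a sufficiently high inverse polynomial accuracy changes the acceptance probability by $o(1)$, so we analyze exact arithmetic.

\section{Main Results: Attainable and Unattainable Rates}

We first record what can be attained. Part (i) is a standard application of progressive mixtures~\cite{yb}.

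\begin{proposition}\label{prop:upper}
(i) Without a restriction on running time, \textbf{(P1)} can be solved with $\Gamma(N)=O(\log N)$.

(ii) Let $N\ge8\Lambda$ and $N\ge 3$. For any dictionary of positive densities, any $P^*$, and any $\mathbf m\in\Delta_M$ with at most $k$ nonzero entries, Algorithm~\ref{alg:clip} satisfies
\[
\E\Big[\log\frac{Q_{\mathbf m}(\zeta)}{\widehat Q(\zeta)}\Big]=O\Big(\Lambda\sqrt{k/N}+\Lambda^2k/N\Big),
\]
where $\zeta\sim P^*$ is a fresh sample.
\end{proposition}

So a number of samples nearly linear in $k$ suffices for an efficient estimator to reach any fixed accuracy. The difficulty lies in the fast rate. Our first theorem is the reduction, and it uses no computational assumption.

\begin{theorem}\label{thm:red}
Let $1/d<\alpha<\frac12$, let $t$ satisfy \eqref{eq:range}, and let $c,k,N$ be as in \eqref{eq:par}. Suppose that an estimator satisfies
\begin{equation}\label{eq:good}
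\Pr\big[\Hel^2(P^*,\widehat Q)\le2^{ct}k/N\big]\ge\tfrac12\qquad\text{for every }P^*\in\mathcal G_{k,N}.
\end{equation}
Then Algorithm~\ref{alg:test} accepts with probability at least $\frac12-o(1)$ in the planted case, and with probability $o(1)$ in the null case.
\end{theorem}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:hard} holds with exponent $\alpha$. Fix $d>1/\alpha$, $\varepsilon\in(0,1)$ and an integer $A\ge4d(4d+7)$. Then no efficient estimator satisfies
\[
\Pr\Big[\Hel^2(P^*,\widehat Q)\le2^{(\log N)^{1-\varepsilon}}\,\frac kN\Big]\ge\frac12
\]
for all large $k$, $N=k^A$ and all $P^*\in\mathcal G_{k,N}$. Likewise, no efficient estimator solves \textbf{(P1)} with $\Gamma(N)=2^{(\log N)^{1-\varepsilon}}$.

In particular, if the assumption holds for some $\alpha>\frac13$, then no efficient estimator has risk $k\,\mathrm{polylog}(N)/N$ in any fixed dimension $d\ge3$.
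\end{theorem}

\begin{remark}
Much weaker assumptions still give a barrier in constant dimension. Any $\alpha>0$ suffices for $d>1/\alpha$. By Theorem~\ref{thm:red}, hardness for a single arity function in the range \eqref{eq:range}, such as $t=\lceil(\log\log V)^2\rceil$, already excludes every polylogarithmic $\Gamma$.
\end{remark}

The proofs are in the Appendix.

\section{Conclusion and Future Work}

Under Assumption~\ref{as:hard} with $\alpha>\frac13$, optimal pruning of a multi-scale Gaussian dictionary is computationally infeasible in three dimensions, although the dictionary has polynomial size and the likelihood is concave in the weights. Multiplicative updates attain the rate $\sqrt{k/N}$ and exhaustive search attains $k/N$, both up to logarithms. No efficient method closes this gap completely.

The lower bound has limits. Its factor is almost polynomial rather than polynomial, and it appears when $N$ is a large power of $k$, so the best efficient rate remains unknown. The planar case is open: our reduction would need $\alpha>\frac12$, where noisy XOR is easy. The construction uses tilted, anisotropic components and a region of small probability. It therefore does not cover isotropic or diagonal covariances, or total variation loss.

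\section{Appendix}

We start with two lemmas. The first gives a polynomial that lies below the predicate. The sign matters, because a mixture can only correct errors by adding mass.

\begin{lemma}\label{lem:poly}
Let $1\le D\le t$ be an integer. There is a real polynomial $\Psi(u_1,u_2)$ of degree at most $4D+2$ such that, on $\{-t,\dots,t\}^2$, we have $\Psi\le\psi$ and $|\Psi|\le5(3t)^{8D+4}$. Moreover, $\Psi=\psi$ on $\{-D,\dots,D\}^2$.
\end{lemma}

\begin{proof}
Let $F$ be the tensor product Lagrange interpolant of $\psi$ on $\{-D,\dots,D\}^2$. Its degree is at most $4D$. Each univariate Lagrange basis polynomial is bounded by $(2t)^{2D}$ on $[-t,t]$, so $|F|\le K:=(3t)^{4D+2}$ on $[-t,t]^2$. Let $Z(u)=\prod_{|j|\le D}(u-j)^2$. It vanishes on $\{-D,\dots,D\}$ and lies in $[1,K]$ at the other integers of $[-t,t]$. Take $\Psi=F-(K+1)(Z(u_1)+Z(u_2))$.
\end{proof}

\begin{lemma}\label{lem:gauss}
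Let $N$ be large and $q=\lceil9\log N\rceil$. Let $\mathcal B\subset[0,N]^d$ be a box with all sides at least $1/N$. Let $u(\mathbf x)=\langle\boldsymbol\theta,\mathbf x\rangle+\phi$, with $\boldsymbol\theta\in[-\pi,\pi]^d$ and $|u|\le U$ on $\mathcal B$, where $1\le U\le N$. Then:

(i) $\ind_{\mathcal B}$ is within $O(N^{-3})|\mathcal B|$ in $L^1$ of a nonnegative combination of $O(q^{4d})$ dictionary elements;

(ii) $\ind_{\mathcal B}\,(2+\cos u)$ is within $O(N^{-3})|\mathcal B|$ in $L^1$ of a nonnegative combination of $O(Uq^{4d+2})$ dictionary elements.

The implied constants depend only on $d$.
\end{lemma}

\begin{proof}
\textbf{Setup.} We use the trapezoidal rule~\cite[Theorem 5.1]{tw}. Suppose that $w$ is analytic in the strip $|\mathrm{Im}\,z|<\eta$, tends to zero uniformly at infinity there, and has $\int|w|\le J$ along every horizontal line in the strip. Then
\begin{equation}\label{eq:trap}
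\Big|\frac1q\sum_{j\in\mathbb Z}w(j/q)-\int_{\mathbb R}w\Big|\le\frac{2J}{e^{2\pi\eta q}-1}.
\end{equation}

\textbf{Step 1: A sharp edge.} Let $\varphi(x)=e^{-q(x-1)^2}$ and
\[
w(z)=\varphi(e^z)-\varphi(-e^z)=2e^{-q}e^{-qe^{2z}}\sinh(2qe^z).
\]
For $|\mathrm{Im}\,z|\le\frac12$ and $r=e^{\mathrm{Re}\,z}$, we have $\mathrm{Re}\,e^{2z}\ge r^2/2$. Hence $|w(z)|\le4qr\,e^{q-q(r-2)^2/2}$, and we may take $\eta=\frac12$ and $J=4\sqrt{2\pi q}\,e^q$. On the real line $w\ge0$, and integrating over $1\le e^z\le1+q^{-1/2}$ shows that $I:=\int w\ge1/(6\sqrt q)$. Applying \eqref{eq:trap} to translates of $w$ gives
\begin{equation}\label{eq:flat}
\Big|\frac1q\sum_{j\in\mathbb Z}w(\log x+j/q)-I\Big|\le e^{-q}\qquad\text{for all }x>0 .
\end{equation}
Define
\[
S(x)=\frac1{qI}\sum_{j=-q}^{2q^2}\varphi(xe^{j/q}).
\]
Since $\varphi(-r)\le e^{-q}$ for $r\ge0$, \eqref{eq:flat} gives $S\le2$ on $(0,\infty)$. For $x\le0$, each summand is at most $e^{-q-|x|}$, so $S(x)\le e^{-q/3-|x|}$.

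Now let $x\in[e^{-q},1]$, and consider the terms of \eqref{eq:flat} omitted from $S$. Write $r=xe^{j/q}$. If $j<-q$, then $r<1/e$ and $w\le4qr\varphi(r)\le4qr\,e^{-0.39q}$. If $j>2q^2$, then $r\ge e^q$ and $w\le1/r$. Summing these geometric series shows that the omitted terms contribute at most $4qe^{-0.39q}+e^{-q}$ to \eqref{eq:flat}. Hence $|S(x)-1|\le e^{-q/3}$.

\textbf{Step 2: A box.} By Step 1, $S(x)S(1-x)$ is within $O(e^{-q/3})=O(N^{-3})$ of $\ind_{[0,1]}$ in $L^1(\mathbb R)$. Rescale it to each side of $\mathcal B$ and multiply over the coordinates. The result $S_{\mathcal B}$ is within $O(N^{-3})|\mathcal B|$ of $\ind_{\mathcal B}$. Expanding the product writes $S_{\mathcal B}$ as a nonnegative combination of at most $(3q^2)^{2d}$ Gaussian densities.

\textbf{Step 3: A wave.} Let $g$ be the standard normal density. Then
\[
2+\cos u=\int(2+\sqrt e\cos z)\,g(u-z)\,dz ,
\]
and the integrand is positive. Apply \eqref{eq:trap} with $\eta=1$ and $J=8$, and keep only the terms with $|j|\le q(U+q)$. This gives a nonnegative combination $W(u)$ of $O(Uq^2)$ translates of $g$. It satisfies $W\le4$ on $\mathbb R$ and $|W(u)-2-\cos u|\le e^{-q}$ for $|u|\le U$. Therefore $S_{\mathcal B}(\mathbf x)W(u(\mathbf x))$ has the accuracy required in (ii). Each term of this product is the exponential of a negative definite quadratic, so it is a multiple of a Gaussian density.

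\textbf{Step 4: Rounding.} In each of these quadratics, all coefficients are at most $N^{O(1)}$ in absolute value, and the precision matrix has smallest eigenvalue at least $N^{-2}$. So the means are bounded by $N^{O(1)}$, and the covariance eigenvalues lie between $N^{-O(1)}$ and $N^2$. For large $a$, rounding their entries to $N^{-a}\mathbb Z$ gives dictionary elements. By the Gaussian KL formula and Pinsker's inequality, this changes each density by at most $N^{-3}$ in $L^1$.
\end{proof}

Next we prove Theorem~\ref{thm:red}.

\begin{proof}
\textbf{Setup.} Take $V$ large. From \eqref{eq:range} and \eqref{eq:par},
\begin{equation}\label{eq:sizes}
|\Omega|\le(4V)^t\le R,\qquad nB\le R,\qquad N\ge R^{4d+7},\qquad\log N=O(t\log V)=2^{o(t)} .
\end{equation}
The third inequality uses $k\ge V^{t/d}\ge R^{1/(4d)}$. Since $h_0R|\Omega|\le R^{2d+3}\le N$ and $\int\mu\le(d+1)R$, we also have
\begin{equation}\label{eq:h1}
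h_1\ge\frac N{(d+1)R}.
\end{equation}

Steps 1--6 treat the planted case. Write $s_{b^*}$ for the unknown secret. Then $s_0,\dots,s_{B-1}$ are independent and uniform. The whole array of tuples, secrets and labels is independent of $b^*$. Put $y_{i,b}=y(\boldsymbol\omega^i;s_b)$ and
\[
\nu_0=\nu_*+h_0\sum_{i,b}y_{i,b}\ind_{C_{i,b}} .
\]
This intensity is constant on $C_{i,b}$ and has mass $\lambda_{y_{i,b}}$ there. We will show that the test nearly simulates a Poisson process of intensity $\nu_0$, and that $\nu_0$ is close to a combination of $k$ Gaussians.

\smallskip
\textbf{Step 1: Few cells are exceptional.} Let $D=\lfloor\delta t\rfloor$. Call $(i,b)$ \emph{exceptional} if one of the two sums defining $y_{i,b}$ exceeds $D$ in absolute value. By Hoeffding's inequality, the average value of $s_b$ exceeds $\delta/2$ in absolute value with probability at most $2e^{-\delta^2V/8}$. For any other $s_b$, each sum consists of at most $t$ independent signs and has mean at most $\delta t/2$ in absolute value. It then exceeds $\delta t$ in absolute value with probability at most $2e^{-\delta^2t/8}$.

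So $(i,b)$ is exceptional with probability at most $6e^{-4ct}$. By Markov's inequality, at most $nB2^{-3ct}$ pairs are exceptional, with probability $1-o(1)$. The tuples are distinct except with probability at most $n^2V^{-t}=o(1)$. Fix tuples and secrets with these two properties.

\smallskip
\textbf{Step 2: A short sum of plane waves.} Extend each $s_b$ by the value $1$ on $\{V,\dots,2V\}$. For $\mathbf x\in\prod_r\mathbb Z_{L_r}$, let $b=x_1\bmod B$, $X_1=\lfloor x_1/B\rfloor$, and $X_r=x_r$ for $r\ge2$. Put $z_j(\mathbf x)=s_b(X_r\bmod p_j)$ for $j\in I_r$. With $\Psi$ from Lemma~\ref{lem:poly}, define
\[
Y(\mathbf x)=\Psi\Big(\sum_{j\le t/2}z_j(\mathbf x),\ \sum_{j>t/2}z_j(\mathbf x)\Big).
\]
Then $Y(\mathbf v_{i,b})\le y_{i,b}$, with equality unless $(i,b)$ is exceptional. Since $4D+2\le t\le\sqrt V$, we have $|Y|\le5(3t)^{2t}\le V^{2t}$.

The function $Y$ is a linear combination of at most $2^t$ products $\prod_{j\in\mathcal J}z_j$ with $|\mathcal J|\le4D+2$. Let $P_{r,\mathcal J}=\prod_{j\in\mathcal J\cap I_r}p_j$. Such a product has period $BP_{1,\mathcal J}$ in $x_1$ and period $P_{r,\mathcal J}$ in $x_r$ for $r\ge2$. These periods divide the corresponding $L_r$. So the product has at most $B\prod_{j\in\mathcal J}p_j$ nonzero discrete Fourier coefficients, and $Y$ has at most
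\[
T=2^tB(2V)^{4D+2}
\]
of them. Since $L\le dB(2V)^{t/d+1}$ and $1/d+4\delta<\alpha$,
\begin{equation}\label{eq:TL}
TL\le V^{(1/d+4\delta+o(1))t}\le n .
\end{equation}
Each normalized Fourier coefficient has modulus at most $V^{2t}$. Taking real parts gives
\begin{equation}\label{eq:waves}
Y(\mathbf x)=\sum_{l=1}^Ta_l\cos u_l(\mathbf x),\qquad u_l(\mathbf x)=\langle\boldsymbol\theta_l,\mathbf x\rangle+\phi_l ,
\end{equation}
with $\boldsymbol\theta_l\in[-\pi,\pi]^d$, $|\phi_l|\le\pi$, $a_l\ge0$ and $\sum_la_l\le TV^{2t}\le R/2$. We use \eqref{eq:waves} to define $Y$ on all of $\mathbb R^d$. Then $|Y|\le R/2$ everywhere, and
\begin{equation}\label{eq:lip}
|Y(\mathbf x)-Y(\mathbf v_{i,b})|\le\tfrac R2\,\pi d\,R^{-2}\le2d/R\qquad\text{for }\mathbf x\in C_{i,b}.
\end{equation}

\smallskip
\textbf{Step 3: The Gaussian mixture.} Define
\[
\nu_1=\nu_*+h_0Y\ind_\Omega+h_0\sum_{(i,b)\text{ exceptional}}\big(y_{i,b}-Y(\mathbf v_{i,b})\big)\ind_{C_{i,b}} .
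\]
We have $R+Y=(R-2\sum_la_l)+\sum_la_l(2+\cos u_l)$. So $\nu_1$ is a \emph{nonnegative} combination of the mask boxes, $\ind_\Omega$, the exceptional cells, and the $T$ functions $\ind_\Omega(2+\cos u_l)$. Apply Lemma~\ref{lem:gauss} to each term, with $U=\pi(L+1)$. This gives a nonnegative combination $\nu_2$ of dictionary elements with
\[
\|\nu_2-\nu_1\|_1=O(N^{-3})\textstyle\int\nu_1=o(1).
\]
By \eqref{eq:sizes} and \eqref{eq:TL}, the number of elements used is
\[
O(\log^{4d+2}N)\,\big(L+n+TL+nB2^{-3ct}\big)\le2^{o(t)}\,nB\,2^{-3ct}\le k .
\]
Hence $P^*:=\nu_2/\int\nu_2$ belongs to $\mathcal G_{k,N}$.

\smallskip
\textbf{Step 4: The mask hides the waves.} On $C_{i,b}$ we have $\nu_1-\nu_0=h_0(Y-Y(\mathbf v_{i,b}))$ and $\nu_0\ge h_0(R-1)$. On the rest of $\Omega$ we have $\nu_1-\nu_0=h_0Y$ and $\nu_0\ge h_1$. By \eqref{eq:sizes}, \eqref{eq:h1} and \eqref{eq:lip},
\[
\|\sqrt{\nu_1}-\sqrt{\nu_0}\|_2^2\le\int_\Omega\frac{(\nu_1-\nu_0)^2}{\nu_0}
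\le nB\,\frac{\tau R\,(2d/R)^2}{R-1}+\frac{|\Omega|h_0^2R^2}{h_1}
\le\frac{8d^2+d+1}R .
\]
Together with Step 3, this gives $\|\sqrt{\nu_2}-\sqrt{\nu_0}\|_2=o(1)$. Also $|\int\nu_0-2N|\le\tau R\,nB\le R^2$, so $(\int\nu_2)^{1/2}=\sqrt{2N}+o(1)$. It follows that
\begin{equation}\label{eq:close}
\|\sqrt{2NP^*}-\sqrt{\nu_0}\|_2=o(1).
\end{equation}
The Poisson processes of intensities $\nu_0$ and $\nu_2$ have Hellinger affinity $\exp(-\frac12\|\sqrt{\nu_2}-\sqrt{\nu_0}\|_2^2)$. Their total variation distance is therefore $o(1)$.

\smallskip
\textbf{Step 5: The simulation is accurate.} By symmetry between its two draws, $\textsc{Count}(\beta)$ has distribution
\begin{equation}\label{eq:kernel}
\pi_0\cdot\big[1+\beta(\bar\xi-\E_{\pi_0}\bar\xi)/\rho\big].
\end{equation}
Averaging over a label with mean $\rho y$ gives $\pi_0[1+y(\bar\xi-\E_{\pi_0}\bar\xi)]$. The target is $\pi_y=\pi_0(1+y\xi)$. Since $\E_{\pi_0}\xi=0$ and $|\xi|\le1$, the total variation distance between the two is at most $\pi_0(|\xi|>\varepsilon_0)$.

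To bound this probability, note that $\xi(\ell)=\tanh(\ell\operatorname{artanh}(1/R)-\tau R)$. If $\ell$ is within $\varepsilon_0R/2$ of $\lambda_+$ or $\lambda_-$, then $|\xi(\ell)|\le\varepsilon_0/2+\tau+O(1/R)\le\varepsilon_0$. The Poisson tail bound $\Pr(|\ell-\lambda|>x)\le2e^{-x^2/(2\lambda+2x)}$ now gives
\[
\pi_0(|\xi|>\varepsilon_0)\le2e^{-\varepsilon_0^2/(16\tau)}=n^{-\omega(1)} .
\]
There are $nB\le n^2$ cells, and their counts are independent given the tuples and secrets. So the points generated by the test are within $o(1)$ in total variation of a Poisson process of intensity $\nu_0$, and hence of one of intensity $\nu_2$.

The latter process has between $N$ and $3N$ points with probability $1-o(1)$. Given their number, its points are independent with density $P^*$. By \eqref{eq:good}, the test therefore obtains an estimate with $\Hel^2(P^*,\widehat Q)\le2^{ct}k/N$, with probability at least $\frac12-o(1)$.

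\smallskip
\textbf{Step 6: A good estimate reveals the labels.} Fix such an estimate. By \eqref{eq:close},
\[
\mathcal E:=\big\|\sqrt{2N\widehat Q}-\sqrt{\nu_0}\big\|_2^2\le9\cdot2^{ct}k .
\]
We claim that, with $\sigma_{i,b}\ge0$ as in the test,
\begin{equation}\label{eq:score}
\E\sum_{i,b}\big(\sigma_{i,b}-\sqrt{\lambda_{y_{i,b}}}\big)^2\le2\mathcal E+4nB/N .
\end{equation}
For an evaluator, the $(i,b)$ term equals $\int_{C_{i,b}}(\sqrt{2N\widehat Q}-\sqrt{\nu_0})^2$, because $\nu_0$ is constant on the cell. For a sampler, the triangle inequality in $L^2(C_{i,b})$ bounds $(\sqrt{2N\widehat Q(C_{i,b})}-\sqrt{\lambda_{y_{i,b}}})^2$ by the same integral. Moreover, the empirical frequency $\hat p$ of an event of probability $p>0$ in $N^2$ draws satisfies $\E(\sqrt{\hat p}-\sqrt p)^2\le\operatorname{Var}(\hat p)/p\le N^{-2}$. This proves \eqref{eq:score}.

Whenever $\hat y_{i,b}\ne y_{i,b}$, the corresponding term of the sum is at least
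\[
\min_\pm\big(\sqrt{\lambda_\pm}-\sqrt\tau R\big)^2=\frac{\tau R}{(\sqrt{R+1}+\sqrt R)^2}\ge\frac\tau9 .
\]
So the expected fraction of wrong signs among all $nB$ cells is
\[
O\Big(\frac{2^{ct}k}{\tau nB}\Big)=O\big(2^{-ct}\log^2n\big)=o(1).
\]

Now average over the tuples and secrets. By Markov's inequality, with probability at least $\frac12-o(1)$ the test computes signs of which only an $o(1)$ fraction are wrong. The index $b^*$ is uniform and independent of all the pairs $(y_{i,b},\hat y_{i,b})$. A second use of Markov's inequality gives the same conclusion for the $n$ signs with $b=b^*$. Finally, $\frac1n\sum_iy_{i,b^*}\beta_i\ge3\rho/4$ with probability $1-o(1)$. The test therefore accepts with probability at least $\frac12-o(1)$.

\smallskip
\textbf{Step 7: The null case.} Condition on the tuples, $b^*$, the labels with $b\ne b^*$, and all counts. By \eqref{eq:kernel} and Bayes' rule, the labels $\beta_1,\dots,\beta_n$ are conditionally independent, with means at most $2\varepsilon_0/\rho=\rho/4$ in absolute value. The signs $\hat y_{i,b}$ depend on these labels only through the counts. By Hoeffding's inequality, the test accepts with probability at most $e^{-n\rho^2/32}$.
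\end{proof}

Theorem~\ref{thm:main} now follows.

\begin{proof}
Choose an integer $\kappa$ with $(\kappa+1)\varepsilon>1$, and let $t=\lceil\log^\kappa V\rceil$. Then \eqref{eq:range} holds. For the parameters \eqref{eq:par}, we have $\log N=O(t^{1+1/\kappa})$, so $(\log N)^{1-\varepsilon}=o(t)$. An estimator with the stated guarantee therefore satisfies \eqref{eq:good} for large $V$. If it is efficient, Algorithm~\ref{alg:test} runs in time polynomial in $n$ and has advantage at least $\frac12-o(1)$. This contradicts Assumption~\ref{as:hard}.

If an efficient estimator solved \textbf{(P1)} with $\Gamma(N)=2^{(\log N)^{1-\varepsilon}}$, then $\Hel^2\le\KL$ and Markov's inequality would give $\Hel^2\le2\Gamma(N)k/N$ with probability at least $\frac12$. This contradicts the first claim with $\varepsilon/2$ in place of $\varepsilon$.
\end{proof}

It remains to prove Proposition~\ref{prop:upper}.

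\begin{proof}
\textbf{Part (i).} Consider the mixtures of $k$ dictionary elements with weights proportional to integers in $\{1,\dots,N+1\}$. There are at most $(M(N+1))^k$ of them. For $P^*=Q_{\mathbf m}\in\mathcal G_{k,N}$, the integers $\lfloor Nm_i\rfloor+1$ give such a mixture $Q\ge P^*/(1+k/N)$, so $\KL(P^*\|Q)\le k/N$. Put a uniform prior on this family and average the first $N$ Bayes predictive densities. The chain rule and convexity bound the risk by $k/N+k\log(M(N+1))/N$.

\textbf{Part (ii).} Write $g_{l,i}=f_i(\zeta_l)/Q_l(\zeta_l)$. The average of $g_{l,i}$ with weights proportional to $\gamma_Gw_{i,G}$ equals $1$, so $\sum_{i,G}w_{i,G}$ never increases. Hence every final weight is at most $MN$.

Fix $(i,G)$. Let $r_l=\min\{g_{l,i},G\}-1$ and $S=\sum_lr_l$. We have $\gamma_GG\le\frac12$, $r_l^2\le G(r_l+1)+1$, and $\log(1+x)\ge x-x^2$ for $x\ge-\frac12$. If $S\ge0$, these facts give $S\le\Lambda/\gamma_G+S/2+2\gamma_GGN$. So $S\le6\sqrt{G\Lambda N}$ in all cases. Consequently, for every real $x\ge1$,
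\begin{equation}\label{eq:clip}
\frac1N\sum_l\min\{g_{l,i},x\}\le1+9\sqrt{x\Lambda/N}+32x\Lambda/N .
\end{equation}
Indeed, if $x$ is at most the largest level $G_{\max}$, use a level in $[x,2x]$. Otherwise use $\min\{g,x\}\le(x/G_{\max})\min\{g,G_{\max}\}$ and $G_{\max}\ge N/(8\Lambda)$.

Let $Q_l'=(1-\frac1N)Q_l+\frac1{NM}\sum_if_i$. Then $\log(Q_{\mathbf m}/Q_l')\le\min\{\log(Q_{\mathbf m}/Q_l)+2/N,\Lambda\}$. Using $\log x\le x-1$, we get
\[
\log\frac{Q_{\mathbf m}(\zeta_l)}{Q_l'(\zeta_l)}\le\sum_{i:\,m_i>0}m_i\min\Big\{g_{l,i},\frac{\Lambda+1}{m_i}\Big\}-1+\frac2N .
\]
Average over $l$, and apply \eqref{eq:clip} together with $\sum_i\sqrt{m_i}\le\sqrt k$. The average is $O(\Lambda\sqrt{k/N}+\Lambda^2k/N)$. Since $Q_l'$ is independent of $\zeta_l$ and $\widehat Q=\frac1N\sum_lQ_l'$, taking expectations and applying Jensen's inequality completes the proof.
\end{proof}

\end{document}
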